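# How Far Can a Learned Model Predict? A Euclidean Doubling Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

UCRL2 discards its model when the vector of ratios between new visits and past samples reaches one in the $\ell_\infty$ norm. UCRL-V uses the $\ell_1$ norm. We ask which norm measures how far a learned model can predict, and show that for the best model the answer is $\ell_2$. The empirical model evaluates a fixed policy with the Cramér–Rao error, up to a universal constant times the expected $\ell_2$ norm. No estimator of the transition kernel has a guarantee in $\ell_q$ for any $q>2$, although replaying the data without a model has one in $\ell_\infty$. The $\ell_1$ norm is the right one, up to a logarithm, for the plausible models of UCRL-V. For runs of length $H$ that visit each state $O(1)$ times on average, the best model needs $\Theta(\sqrt H)$ samples per state in the worst case, where earlier guarantees ask for $H$.

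## 1 Introduction

**Doubling tricks.** A model-based learner in a finite Markov decision process (MDP) fits a model, acts on it for an episode, and then fits a new one. Let $N(s,a)$ count the samples of a state-action pair before the episode, and let $\nu(s,a)$ count the visits during it. UCRL2 (Jaksch et al., 2010) ends the episode when the largest ratio $\nu(s,a)/N(s,a)$ reaches one. UCRL-V (Tossou et al., 2019) ends it when the sum of the ratios does. Its authors call this the *extended doubling trick*. Their analysis compares the visits made in such an episode with those predicted by the optimistic model.

The two rules apply different norms to the same vector. We ask: *which norm measures how far a learned model can predict?*

**Prediction tasks.** The MDP has a state space $\mathcal S$ of size $S$ and a kernel $p$. Each pair has a fixed count $N(s,a)\in\{1,2,\dots,\infty\}$. A finite count gives that many samples of the next state, and all samples are independent. An infinite count means that the row $p(\cdot|s,a)$ is *known*.

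A *task* consists of a deterministic stationary policy $\pi$, stopping probabilities $\kappa:\mathcal S\to[0,1]$ and payoffs $f:\mathcal S\to[0,1]$. It does not depend on the data. A *run* starts at a state $x$ in $\mathcal X=\{s:\kappa(s)<1\}$ and follows $\pi$. On each arrival at a state $s$, it stops with probability $\kappa(s)$ and is then paid $f(s)$. A run that never stops is paid zero. We assume that runs stop almost surely under $p$.

Let $V_{p'}(x)$ be the expected payoff under a kernel $p'$, and let $V=V_p$. Tasks cover hitting probabilities, normalised discounted values, and visit frequencies over a geometric horizon. We abbreviate $p_s=p(\cdot|s,\pi(s))$ and $N_s=N(s,\pi(s))$.

**Definition 1 (Load).** Let $\nu_s$ be the number of moves that a run makes from $s$, and let $\rho_s=\nu_s/N_s$. The $\ell_q$ load of the task is
$$\Lambda_q=\max_{x\in\mathcal X}\mathbb E_x\|\rho\|_q ,$$
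where $\mathbb E_x$ refers to a run from $x$ in the true MDP.

Thus $\Lambda_q\ll1$ says that a run typically ends well before the $\ell_q$ doubling rule fires.

Write $G(x,s)=\mathbb E_x\nu_s$, and let $C$ denote a universal constant that may change from line to line. Suppose that all sampled rows have $N$ samples. Put $H=\max_x\sum_sG(x,s)$ and $b=\max_sG(s,s)$, with $s$ ranging over sampled rows. Lemma 4 shows that
$$\Lambda_1=\frac HN,\qquad \Lambda_2\le\frac{\sqrt{2bH}}N,\qquad \Lambda_\infty\le\frac{Cb\ln(2H)}N. \tag{1}$$

**Model-based policy evaluation.** For discounted tasks, where $H$ is the effective horizon, the empirical model has error $\tilde O(\sqrt{H/N})$ (Li et al., 2020). Ren et al. (2021) prove a finite-horizon analogue, and Zurek and Chen (2026) determine the worst-case rate including its logarithm. Pananjady and Wainwright (2021) and Khamaru et al. (2021) give instance-dependent bounds for $N\gtrsim H^2$. All these guarantees need $N\gtrsim H$, which is the $\ell_1$ condition. Yin and Wang (2020) attain the Cramér–Rao bound asymptotically in layered MDPs, where no state is revisited.

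Revisits are known to bias the empirical model (Mannor et al., 2007; Grünewälder and Obermayer, 2011). Fonteneau et al. (2010) and Mandel et al. (2016) evaluate policies without a model, by using each stored transition at most once. Classical comparisons of sampling with and without replacement (Stam, 1978; Diaconis and Freedman, 1980) lose either the number of draws or the size of the support. To our knowledge, neither the $\ell_2$ guarantee nor the lower bound for all models below was known.

**Our Contributions.**

- We prove that the root mean squared error of the empirical model is within $C\Lambda_2$ of the Cramér–Rao bound $\sigma$. The remainder involves no logarithm, horizon or number of states (Theorem 1).
- We prove that every estimator of the kernel can be forced to an error of order $\min\{1,\Lambda_2\}$ while $\Lambda_\infty$ is far smaller (Theorem 2).
- We show that $\ell_1$ governs the plausible set of UCRL-V (Theorem 3 and Proposition 2).

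The table summarises the results. Its last column is the worst-case number of samples per state needed for a small constant error when $b=O(1)$.

| Predictor | Error | Samples |
|---|---|---|
| Every plausible model of UCRL-V | $\tilde O(\sqrt{\Lambda_1})$ | $\tilde\Theta(H)$ |
| The empirical model, and the best model | $\sigma+O(\Lambda_2)$ | $\Theta(\sqrt H)$ |
| Replay without replacement | $O(\sqrt{\Lambda_\infty})$ | $O(\ln H)$ |

Section 2 sets up the method, Section 3 states the results, and Section 4 works out two environments. The remaining proofs are in the Appendix.

## 2 Methodology

### 2.1 Constructing the Predictors

A *model estimator* is a possibly randomised map from the data to a kernel on $\mathcal S$ that keeps the known rows. It is fitted before the task is announced. Keeping the known rows is necessary for any guarantee in terms of load, since altering one causes an error on a task of load zero. The *empirical model* $\bar p$ uses the observed frequencies.

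Fix $L\ge1$. The *plausible set* $\mathcal P$ of UCRL-V contains the kernels $\tilde p$ that keep the known rows and satisfy
$$\tilde p(B)-\bar p(B)\le\sqrt{\frac{2L\,\bar p(B)(1-\bar p(B))}{N}}+\frac{7L}{3(N-1)}\qquad\text{for all }B\subseteq\mathcal S \tag{2}$$
in each row with a finite count $N\ge2$.

*Replay* shuffles the samples of each pair and lets a run read them in order. The run is paid zero if it needs a sample from an exhausted pair. We write $V_{\rm rep}(x)$ for its expected payoff given the data.

### 2.2 Running the Empirical Model until the Euclidean Rule Fires

In the upper bounds we may assume that $\kappa\in\{0,1\}$. Indeed, redirect all arrivals at $s$ to a new state with a known row. This row leads to a terminal state of payoff $f(s)$ with probability $\kappa(s)$, and to $s$ otherwise. Values and loads are unchanged. With $V=f$ on terminal states, we then have $V(s)=p_sV$ on $\mathcal X$, and
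$$\sum_sG(y,s)\operatorname{Var}_{p_s}(V)=\operatorname{Var}_y(\text{payoff})\le\tfrac14\qquad\text{for all }y\in\mathcal X. \tag{3}$$

Let $Z=(Z_{s,j})$ be the data. Consider a run $s_0=x,s_1,\dots$ in the empirical model. From a sampled state, it draws a uniform index and follows that sample. From a known state, it draws from $p_s$. Unless stated otherwise, $\mathbb E$ averages over both the data and this run.

Let $\mathcal F_t$ record the indices and states of the first $t$ moves. Given $\mathcal F_t$, the unused samples are still independent with their original laws. We use the following notation.

- $\rho(t)$ is the load vector of the first $t$ moves.
- $\xi_t$ is one if the move from $s_t$ uses a new sample or a known row, and zero otherwise.
- $\alpha_t$ is the fraction of the samples of $s_t$ used before time $t$, with $\alpha_t=0$ at known rows.
- $\beta_t=\rho_{s_t}(t+1)$, which is $\mathcal F_t$-measurable.

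Let $|\cdot|$ denote the Euclidean norm. The *Euclidean doubling trick* stops the run at
$$\tau=\min\{t:\ s_t\text{ is terminal or }|\rho(t)|\ge1\}.$$
Then $|\rho(\tau)|\le2$, and $\alpha_t\le\beta_t\le\min\{1,|\rho(\tau)|\}$ for $t<\tau$. All moments of $\tau$ are finite, because the run makes boundedly many moves from sampled rows and follows the true chain between them. Let $\mathcal E$ be the event that $s_\tau$ is not terminal.

## 3 Theoretical Analysis

Let $W=\kappa f+(1-\kappa)V$ be the value on arrival. The first-order error of the empirical model and its variance are
$$\mathrm{Lin}(x)=\sum_sG(x,s)(\bar p_s-p_s)W,\qquad \sigma^2(x)=\sum_s\frac{G(x,s)^2\operatorname{Var}_{p_s}(W)}{N_s}.$$
The reduction of Section 2.2 preserves both and makes $W=V$. The quantity $\sigma^2(x)$ is the Cramér–Rao bound, and (3) gives $\sigma^2(x)\le\Lambda_\infty/4$.

**Theorem 1 (The empirical model follows the $\ell_2$ rule).** *For every task and every $x\in\mathcal X$,*
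$$\big\|V_{\bar p}(x)-V(x)-\mathrm{Lin}(x)\big\|_{L^2}\le C\Lambda_2 .$$
*In particular, the root mean squared error differs from $\sigma(x)$ by at most $C\Lambda_2$. If $0<\Lambda_2\le1$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$\max_{x\in\mathcal X}|V_{\bar p}(x)-V(x)|\le C\sqrt{\Lambda_2}\,\ln^2\frac{8S}{\delta\Lambda_2}.$$

**Proof Sketch.** Call $g:\mathcal X\times\mathcal S\to\mathbb R^d$ *centred* if $\sum_{s'}p_s(s')g(s,s')=0$ for all $s$. Write $g_t=g(s_t,s_{t+1})$ and $[g]=(\sum_{t<\tau}|g_t|^2)^{1/2}$. In the true MDP, $\sum_tg_t$ is a martingale. In the empirical model it has a drift, because samples are reused. The first lemma identifies this drift.

**Lemma 1 (Drift decomposition).** *For centred $g$, put*
$$M_s=\sum_{t<\tau}\mathbb 1\{s_t=s\}\xi_tg_t,\qquad X=\sum_{t<\tau}\big(g_t-\mathbb E[g_t|\mathcal F_t]-\beta_t\xi_tg_t\big).$$
*Both $X$ and $M=(M_s)_s$ are sums of martingale differences, and*
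$$\sum_{t<\tau}g_t=X+\sum_s\rho_s(\tau)M_s. \tag{4}$$
*For $r\ge2$, we have $\|M\|_{L^r}+\|\sum_{t<\tau}g_t\|_{L^r}\le Cr^{3/2}\|[g]\|_{L^r}$.*

***Why $\ell_2$ appears.*** The last term of (4) is an inner product of the load with a vector-valued martingale. The Euclidean norm of that martingale is controlled by its quadratic variation, whatever the number of states.

***Controlling the model's own load.*** The load in (4) is incurred in the empirical model, whereas $\Lambda_2$ refers to the true one. We connect the two by applying Lemma 1 first to scalar potentials, and then to the vector of expected future loads.

**Lemma 2 (Additive costs).** *Let $u:\mathcal S\to[0,1]$ satisfy $c(s):=u(s)-p_su\ge0$ on $\mathcal X$, and let $g(s,s')=u(s')-p_su$. For $r\ge2$,*
$$\|M\|_{L^r}+\Big\|\sum_{t<\tau}c(s_t)\Big\|_{L^r}\le Cr^3 .$$

**Lemma 3 (Load in the empirical model).** *For $r\ge2$, we have $\|\rho(\tau)\|_{L^r}\le Cr^3\Lambda_2$. In particular, $\mathbb P(\mathcal E)\le C\Lambda_2^4$.*

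These lemmas bound the bias. The fluctuations are then handled by Hoeffding's decomposition, since one run reads only a small random fraction of the data.

Next, we show that no other way of fitting a kernel improves on the $\ell_2$ rule.

**Theorem 2 (No model does better).** *For all integers $N\ge1$ and $J\ge2$, there is a family of communicating MDPs with $O(J^2+JN\ln J)$ states, common counts in $\{N,\infty\}$ and common known rows, with the following property. For every model estimator $\hat p$, there are an MDP in the family, a task and a start $x$ such that*
$$\Lambda_2\le\frac{CJ}N,\qquad\Lambda_\infty\le\frac{C\ln J}N,\qquad \mathbb E|V_{\hat p}(x)-V(x)|\ge\frac1C\min\Big\{1,\frac JN\Big\}.$$
*The task has $H\le8J^2$ and $b\le4$.*

Take $J=N\to\infty$. For every $q>2$, Hölder's inequality gives $\Lambda_q\le\Lambda_2^{2/q}\Lambda_\infty^{1-2/q}\to0$, while the error stays bounded below. This applies to smoothed, bias-corrected and posterior-sampled kernels alike. The proof builds a policy that turns the *squared* estimation error of the kernel into a drift.

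**Theorem 3 (The plausible set follows the $\ell_1$ rule).** *Let $N_{\max}$ be the largest finite count. For every task and every $x\in\mathcal X$,*
$$\mathbb E\sup_{\tilde p\in\mathcal P}|V_{\tilde p}(x)-V(x)|\le C\sqrt{L\,\Lambda_1\ln(2N_{\max})}.$$

Finally, an elementary bound for replay shows that the obstruction in Theorem 2 comes from fitting a kernel.

**Proposition 1.** *For every task and every $x\in\mathcal X$, we have $\|V_{\rm rep}(x)-V(x)\|_{L^2}\le C\sqrt{\Lambda_\infty}$.*

Thus, with $N$ of order $\sqrt{S/\ln S}$, every model can be forced to a constant error on a task where replay has error $O(\sqrt{\ln N/N})$.

## 4 Analysis of Two Environments

### 4.1 Description of Environments

Both environments are matches of $K$ fair rounds, with $K$ odd. Each score has its own states, and every nonterminal state has $N$ samples. The payoff is one if the first player wins a majority of the rounds, and zero otherwise. Hence $V=1/2$ at the initial score.

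**CoinMatch.** A round is a single state, which tosses a fair coin.

**DuelMatch.** A round has two states, one for each player. The players shoot in turn until one hits and wins the round. The first player starts and hits with probability $1/3$. The second hits with probability $1/2$.

### 4.2 Results and Discussion

**Proposition 2.** *At the initial score, the following hold.*

*(a) In CoinMatch, $\Lambda_1=K/N$. If $N\ge\max\{2,L\}$, then $\mathbb E\sup_{\tilde p\in\mathcal P}V_{\tilde p}-V\ge C^{-1}\min\{1,\sqrt{L\Lambda_1}\}$.*

*(b) In DuelMatch, $\Lambda_2\le C\sqrt K/N$ and $\Lambda_\infty\le C\ln(2K)/N$. If $N\ge C$, then $V-\mathbb EV_{\bar p}\ge C^{-1}\min\{1,\sqrt K/N\}$.*

*Proof.* Let $m(z)=\mathbb P(\mathrm{Bin}(K,\frac12+z)>K/2)$. Its derivative is $K\binom{K-1}{(K-1)/2}(\frac14-z^2)^{(K-1)/2}$, which is at least $\sqrt K/C$ for $|z|\le1/(4\sqrt K)$. Hence $|m(z)-\frac12|\ge C^{-1}\min\{1,|z|\sqrt K\}$.

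No score is revisited, and different scores have independent data. So if each round of a model depends only on its own data and is won with mean probability $\frac12+z$, the mean value is $m(z)$. Rounds that never end can only lower it.

(a) Raise each empirical probability $\bar\theta$ of heads to $\min\{1,\bar\theta+\sqrt{2L\bar\theta(1-\bar\theta)/N}\}$. This kernel satisfies (2). Since $\bar\theta\in[\frac14,\frac34]$ with probability at least $1/5$, we get $z\ge C^{-1}\sqrt{L/N}$.

(b) The loads follow from (1). With hitting probabilities $\theta_1,\theta_2$, the first player wins a round with probability $\psi=\theta_1/(\theta_1+\theta_2-\theta_1\theta_2)$, where $\psi(0,0)=0$. This function is bounded, and smooth near $(\frac13,\frac12)$. There, $\partial_1^2\psi=-27/16$ and $\partial_2^2\psi=1$. Taylor's formula gives
$$z=\frac1{2N}\Big(-\frac{27}{16}\cdot\frac29+\frac14\Big)+O(N^{-3/2})=-\frac1{16N}+O(N^{-3/2}).\qquad\blacksquare$$

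Part (a) shows that Theorem 3 is tight up to $\sqrt{\ln(2N_{\max})}$. Part (b) shows that the remainder in Theorem 1 is attained with equal counts and no known rows.

## 5 Conclusion

The extended doubling trick measures how far all plausible models can be trusted, and the standard trick measures how far the stored data can be replayed. A single Markov model lies between them, at the Euclidean norm, and the empirical model reaches this limit.

Our results concern fixed counts and tasks chosen independently of the data. They neither use nor establish the regret bound claimed for UCRL-V. It would be interesting to treat adaptively collected data, and to find how much latent memory a model needs in order to pass the $\ell_2$ limit.

## A Notations

| Symbol | Meaning |
|---|---|
| $(Gc)(y)$ | $\sum_sG(y,s)c(s)$, and zero if $y$ is terminal |
| $\Lambda$ | Shorthand for $\Lambda_2$ |
| $\Vert Y\Vert_{L^r}$ | $(\mathbb E\vert Y\vert^r)^{1/r}$, also for vector-valued $Y$ |
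| $e_s$ | The coordinate vector of state $s$ |

## B Proofs for the Empirical Model and Replay

If the load is zero, all rows used by the task are known and the claims are trivial. We assume that it is positive.

### B.1 Loads in the True MDP

**Lemma 4.** *For all $q\in[1,\infty]$ and $x\in\mathcal X$, we have $\mathbb E_x\|\rho\|_q^2\le54\Lambda_q^2$. Moreover, (1) holds.*

*Proof.* A run from $s$ moves at least once from $s$, so $1/N_s\le\Lambda_q$. Cut a run into blocks, closing a block as soon as its own load exceeds $2\Lambda_q$ in $\ell_q$ norm. Each block has load at most $3\Lambda_q$. By Markov's inequality and the strong Markov property, each block is closed with conditional probability at most $1/2$. Thus $\mathbb P_x(\|\rho\|_q>3k\Lambda_q)\le2^{-k}$. The second moment is at most $9\Lambda_q^2\sum_{k\ge0}(2k+1)2^{-k}=54\Lambda_q^2$.

The formula for $\Lambda_1$ in (1) is immediate. Given $\nu_s\ge1$, the count $\nu_s$ is geometric with mean $G(s,s)$. For sampled rows, this gives $\mathbb E_x\nu_s^2\le2bG(x,s)$ and $\mathbb P_x(\max_s\nu_s>k)\le He^{-k/b}$. The other two bounds follow. ∎

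### B.2 Proofs of Lemmas 1–3

**Proof of Lemma 1.** A new sample has law $p_{s_t}$, so $\mathbb E[\xi_tg_t|\mathcal F_t]=0$. This proves the martingale claims. Each old sample of $s_t$ is chosen with probability $1/N_{s_t}$, so
$$\mathbb E[g_t|\mathcal F_t]=\frac1{N_{s_t}}\sum_{k<t}\mathbb 1\{s_k=s_t\}\xi_kg_k .$$
Sum over $t<\tau$. The term $\xi_kg_k$ is counted once for each later move from $s_k$, so its total weight is $\rho_{s_k}(\tau)-\beta_k$. This proves (4).

The increments of $M$ have norm at most $|g_t|$. Those of $X$ have norm at most $|g_t|+\mathbb E[|g_t|^2|\mathcal F_t]^{1/2}$. Facts 1 and 2 of Appendix E therefore bound both $L^r$ norms by $Cr^{3/2}\|[g]\|_{L^r}$. Finally, $|\sum_s\rho_s(\tau)M_s|\le|\rho(\tau)|\,|M|\le2|M|$. ∎

**Proof of Lemma 2.** We use a pathwise form of the total variance argument (see Azar et al., 2013). Let $w=1-u$. Then $w(s_{t+1})=p_{s_t}w-g_t$ and $p_{s_t}w\ge w(s_t)\ge0$. Hence
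$$w(s_{t+1})^2-w(s_t)^2\ge g_t^2-2(p_{s_t}w)g_t .$$
Summing gives $[g]^2\le1+2\sum_{t<\tau}(p_{s_t}w)g_t$.

The function $(p_sw)g(s,s')$ is centred and bounded in absolute value by $|g|$. With $z=\|[g]\|_{L^{2r}}<\infty$, Lemma 1 gives $z^2\le1+Cr^{3/2}z$. Thus $z\le Cr^{3/2}$. We conclude by Lemma 1 and the identity
$$\sum_{t<\tau}c(s_t)=u(x)-u(s_\tau)+\sum_{t<\tau}g_t. \tag{5}$$
∎

For any $c\ge0$ with $\max Gc\le B$, the choice $u=Gc/B$ yields
$$\Big\|\sum_{t<\tau}c(s_t)\Big\|_{L^r}\le Cr^3B. \tag{6}$$

**Proof of Lemma 3.**

**Step 1: Writing the load as a centred sum.** Let $U(s)=\mathbb E_s\rho\in\mathbb R^{\mathcal X}$, with $U=0$ on terminal states. Then $|U|\le\Lambda$ and $U(s)=e_s/N_s+p_sU$. The function $g(s,s')=U(s')-p_sU$ is centred, with $|g|\le2\Lambda$. Along any path,
$$\rho(t)=U(s_0)-U(s_t)+\sum_{k<t}g_k. \tag{7}$$

**Step 2: Bounding the accumulated variance.** Let $v(s)=\sum_{s'}p_s(s')|g(s,s')|^2$. In the true MDP the $g_k$ are martingale differences. Thus (7) and Lemma 4 give
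$$(Gv)(y)=\mathbb E_y|\rho-U(y)|^2\le54\Lambda^2 .$$
By (6), $\|\sum_{t<\tau}v(s_t)\|_{L^r}\le Cr^3\Lambda^2$.

**Step 3: Bounding the quadratic variation.** The function $g'=|g|^2-v$ is centred, and $(g')^2\le4\Lambda^2(|g|^2+v)$. Put $z=\|[g]\|_{L^{2r}}$. Step 2 gives $\|[g']\|_{L^r}\le C\Lambda(z+r^{3/2}\Lambda)$. Since $[g]^2=\sum_{t<\tau}v(s_t)+\sum_{t<\tau}g'_t$, Lemma 1 yields
$$z^2\le Cr^3\Lambda^2+Cr^{3/2}\Lambda z .$$
Hence $z\le Cr^{3/2}\Lambda$. Applying Lemma 1 to (7) proves the moment bound. On $\mathcal E$ we have $|\rho(\tau)|\ge1$, so the case $r=4$ bounds $\mathbb P(\mathcal E)$. ∎

In the setting of Lemma 2, identity (4) and the Cauchy–Schwarz inequality now give
$$\Big|\mathbb E\sum_{t<\tau}g_t\Big|\le\|\rho(\tau)\|_{L^2}\|M\|_{L^2}\le C\Lambda. \tag{8}$$
The function $Gc$ vanishes on terminal states. For $\Lambda\le1$, $c\ge0$ and $\max Gc\le B$, it follows from (5), (8) and Lemma 3 that
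$$\Big|\mathbb E\sum_{t<\tau}c(s_t)-(Gc)(x)\Big|\le CB\Lambda. \tag{9}$$

### B.3 Proof of Theorem 1

For $\Lambda>1$, the first claim follows from $\sigma\le\sqrt\Lambda/2$. Assume that $\Lambda\le1$.

Let $F=V(s_\tau)$ and $Y=\mathbb E[F|Z]$. If the run is continued after $\tau$, its payoff has conditional mean $V_{\bar p}(x)$ given $Z$, and it equals $F$ outside $\mathcal E$. Therefore
$$\|V_{\bar p}(x)-Y\|_{L^2}\le\mathbb P(\mathcal E)^{1/2}\le C\Lambda .$$
We bound the parts of $Y-V(x)-\mathrm{Lin}(x)$ of order zero, one, and at least two in Hoeffding's decomposition (Fact 3). Let $g(s,s')=V(s')-V(s)$, so that $F-V(x)=\sum_{t<\tau}g_t$. Lemma 2 applies with $u=V$.

**Step 1: Order zero.** By (8), $|\mathbb EY-V(x)|\le C\Lambda$.

**Step 2: Order one.** The variable $Y$ is symmetric in the samples of each row. Its first-order part minus $\mathrm{Lin}(x)$ therefore has the form
$$\Phi=\sum_{s,j}\phi_s(Z_{s,j}),\qquad p_s\phi_s=0,$$
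with $\phi_s=0$ at known rows. It suffices to prove $|\mathbb E[(Y-\mathrm{Lin}(x))\Phi]|\le C\Lambda$ for every such $\Phi$ with $\mathbb E\Phi^2\le1$.

Let $\chi(s)=\operatorname{Cov}_{p_s}(V,\phi_s)$. Then $\mathbb E[\mathrm{Lin}(x)\Phi]=(G\chi)(x)$. Since $G(y,s)\le\Lambda N_s\le N_s$, inequality (3) gives
$$(G|\chi|)(y)\le\Big(\sum_sG(y,s)\operatorname{Var}_{p_s}(V)\Big)^{1/2}\Big(\sum_sG(y,s)\,p_s\phi_s^2\Big)^{1/2}\le1 .$$

Let $\Phi_\tau=\mathbb E[\Phi|\mathcal F_\tau]=\sum_{t<\tau}\xi_t\phi_{s_t}(s_{t+1})$. By (4),
$$\mathbb E[Y\Phi]=\mathbb E[(F-V(x))\Phi_\tau]=\mathbb E[X\Phi_\tau]+\mathbb E\Big[\Phi_\tau\sum_s\rho_s(\tau)M_s\Big].$$
The last term is at most $\|\rho(\tau)\|_{L^4}\|M\|_{L^4}\le C\Lambda$ in absolute value. Orthogonality of martingale increments gives
$$\mathbb E[X\Phi_\tau]=\mathbb E\sum_{t<\tau}(1-\alpha_t)(1-\beta_t)\chi(s_t).$$
Dropping the two factors in parentheses changes this by at most $2\mathbb E[|\rho(\tau)|\sum_{t<\tau}|\chi(s_t)|]$. This is at most $C\Lambda$, by (6) and Lemma 3. Finally, apply (9) to the positive and negative parts of $\chi$. It gives $|\mathbb E\sum_{t<\tau}\chi(s_t)-(G\chi)(x)|\le C\Lambda$.

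**Step 3: Higher orders.** We adapt Hoeffding's (1948) argument for U-statistics. Draw in advance an infinite sequence of uniform indices for each sampled state. Let $\omega$ collect these sequences and the randomness used at known rows. It is independent of $Z$.

For $\lambda>0$, let $I_\lambda$ contain the labels $(s,j)$ such that $j$ is among the first $\lfloor\lambda N_s\rfloor$ indices of $s$. A given label lies in $I_\lambda$ with probability at most $\lambda$. Two distinct labels both lie in it with probability at most $\lambda^2$.

Put $\lambda_k=2^k\Lambda$, and write $F=\sum_{k\ge0}F_k$, where
$$F_0=F\,\mathbb 1\{|\rho(\tau)|\le\lambda_0\},\qquad F_k=F\,\mathbb 1\{\lambda_{k-1}<|\rho(\tau)|\le\lambda_k\}\quad(k\ge1).$$
Lemma 3 gives $\mathbb EF_k^2\le C2^{-4k}$. A run that reads a sample outside $I_{\lambda_k}$ before $\tau$ has $F_k=0$. So, for fixed $\omega$, the variable $F_k$ depends only on the samples in $I_{\lambda_k}$. Its Hoeffding component $F_{k,I}^\omega$ thus vanishes unless $I\subseteq I_{\lambda_k}$.

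The corresponding component of $\mathbb E[F_k|Z]$ is $\mathbb E_\omega F^\omega_{k,I}$. By the Cauchy–Schwarz inequality,
$$\sum_{|I|\ge2}\big\|\mathbb E_\omega F^\omega_{k,I}\big\|_{L^2}^2\le\lambda_k^2\sum_I\mathbb E_\omega\big\|F^\omega_{k,I}\big\|_{L^2}^2=\lambda_k^2\,\mathbb EF_k^2\le C\Lambda^22^{-2k}.$$
Taking square roots and summing over $k$ bounds the higher-order part of $Y$ by $C\Lambda$. This proves the first claim.

**Step 4: The uniform bound.** Let $r=\ln(8S/(\delta\Lambda))\ge2$. By Lemma 3, some $\lambda=Cr^3\Lambda$ satisfies $\mathbb P(|\rho(\tau)|>\lambda)\le e^{-r}$. If $\lambda\ge1$, the claim is trivial. Otherwise put $Y'=\mathbb E[F\,\mathbb 1\{|\rho(\tau)|\le\lambda\}|Z]$. Step 1 gives $|\mathbb EY'-V(x)|\le C\Lambda$. Moreover,
$$0\le V_{\bar p}(x)-Y'\le\mathbb P(|\rho(\tau)|>\lambda\mid Z).$$
By Markov's inequality, the right side exceeds $\Lambda$ with probability at most $\delta/(8S)$.

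Conditioning on $I_\lambda$ writes $Y'=\sum_Iw_IY'_I$. Here $w_I=\mathbb P(I_\lambda=I)$, and $Y'_I\in[0,1]$ depends only on the samples in $I$. Apply Fact 4 with weights $w_I/\lambda$ to the functions $\exp(t\lambda(Y'_I-\mathbb EY'_I))$. With Hoeffding's lemma, this gives $\mathbb Ee^{t(Y'-\mathbb EY')}\le e^{t^2\lambda/8}$ for all real $t$. Hence $|Y'-\mathbb EY'|\le\sqrt{\lambda r}$ with probability at least $1-2e^{-2r}$. A union bound over the at most $S$ original starting states completes the proof. ∎

### B.4 Proof of Proposition 1

We may assume that $\Lambda_\infty\le1$. Averaged over the data, replay is a true run until it needs more samples than are available. Its bias is thus at most $\mathbb P_x(\|\rho\|_\infty>1)\le\Lambda_\infty$.

For the variance, repeat Step 3 with the shuffles as index sequences, the payoff as $F$, the norm $\|\cdot\|_\infty$, and $\lambda_k=2^k\Lambda_\infty$. Lemma 4 gives $\mathbb EF_k^2\le C4^{-k}$. A nonempty set of labels lies in $I_\lambda$ with probability at most $\lambda$. The standard deviation is therefore at most $\sum_k(\lambda_k\mathbb EF_k^2)^{1/2}\le C\sqrt{\Lambda_\infty}$. ∎

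## C Linking the Estimation Error of a Model to Its Drift

This section proves Theorem 2.

**Step 1: Constructing the family.** Let $K=\max\{J,\lceil2^{18}N\ln J\rceil\}$ and $\Delta=1/(8\sqrt N)$. There are *hubs* $0,\dots,2J$. Each interior hub has its own $K$ *coins*, and an action that moves to a uniformly chosen one.

Coin $i$ has a tossing action. It leads to the coin's own heads state with probability $\theta_i\in\{\frac12-\Delta,\frac12+\Delta\}$, and otherwise to its own tails state. These three states form a *gadget*. The tossing rows have $N$ samples, and all other rows are known.

For $\vartheta\in\{\frac12\pm\Delta\}$, $\theta\in[0,1]$ and $z=\theta-\vartheta$, define
$$\psi^-_\vartheta(\theta)=\frac12-\frac z4,\qquad \psi^+_\vartheta(\theta)=\frac12+\frac z4-\frac{z^2}{4(1+\theta)}=\frac12+\frac{(1+\vartheta)^2}8\Big(\frac{2\theta}{1+\theta}-\frac{2\vartheta}{1+\vartheta}\Big).$$
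Both take values in $(0,1)$. The heads and tails states of a gadget at hub $j$ have four actions $(\vartheta,\pm)$.

- Under $(\vartheta,+)$, tails returns to the coin with probability $1/2$. In all other cases the run leaves the gadget.
- On leaving, the run moves up to hub $j+1$ with probability $\psi^\pm_\vartheta(1)$ from heads, and $\psi^\pm_\vartheta(0)$ from tails. Otherwise it moves down to hub $j-1$.

A gadget whose coin has bias $\theta$ is left through heads with probability $\theta$ under $(\vartheta,-)$, and with probability $2\theta/(1+\theta)$ under $(\vartheta,+)$. Each $\psi^\pm_\vartheta$ is affine in this probability. Hence the gadget leads up with probability $\psi^\pm_\vartheta(\theta)$. Each entry costs at most two tosses on average.

Finally, every state has known actions that move deterministically to any chosen state. The MDPs are therefore communicating.

**Step 2: The walking task.** Start at hub $J$. Stop at hub $0$ with payoff zero, or at hub $2J$ with payoff one. Interior hubs choose a random coin, coins are tossed, and gadget $i$ uses the action $(\theta_i,\varepsilon_i)$ for a sign $\varepsilon_i$.

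In the true MDP, the hubs visited form a simple random walk, so $V(J)=1/2$. From any start, this walk makes at most $J^2$ steps and at most $J$ visits to each hub on average. Thus $H\le2(J^2+1)$ and $b\le2(1+J/K)\le4$.

Draw all $\theta_i$ and $\varepsilon_i$ independently and uniformly. It suffices to bound the average error from below.

Our tasks have $\kappa\in\{0,1\}$, and hub $0$ is always terminal with payoff zero. We can therefore remove self-loops from the tossing rows of $\hat p$ without changing any value: renormalise the row, or redirect it to hub $0$ if it is a pure self-loop.

Let $\eta_i$ be the probability under $\hat p$ that coin $i$ *leaks*, meaning that it jumps outside its gadget. Let $\hat\theta_i$ be its probability of heads given no leak, with $\hat\theta_i=0$ if $\eta_i=1$. Let $p^\circ$ be the model with coins $\hat\theta_i$ and no leaks.

**Step 3: Estimation errors create a drift.** Put $z_i=\hat\theta_i-\theta_i$ and $d_i=\psi^{\varepsilon_i}_{\theta_i}(\hat\theta_i)-\frac12$. Then
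$$d_i\le-\frac{z_i^2}{16}+\varepsilon_i\Big(\frac{z_i}4-\frac{z_i^2}{16}\Big).$$
The bracket is at most $5|z_i|/16$ in absolute value. Since $\cosh y\le e^{y^2/2}$, the mean of $e^{d_i/2}$ over $\varepsilon_i$ is at most $e^{-z_i^2/64}$.

Given the data and the randomness of the estimator, the $\theta_i$ are independent. Let $\mu_i$ be the smaller of the two posterior probabilities of $\theta_i$. It depends only on the samples of coin $i$, so the $\mu_i$ are independent. The two laws of these samples have KL divergence at most $\frac{32}3N\Delta^2=\frac16$. Pinsker's inequality gives $\mathbb E\mu_i\ge1/4$.

Whatever $\hat\theta_i$ is, $|z_i|\ge\Delta$ has conditional probability at least $\mu_i$. The conditional mean of $e^{d_i/2}$ is thus at most $1-\mu_i\Delta^2/128$. Summing over the coins of one hub,
$$\mathbb E\exp\Big(\frac12\sum_id_i\Big)\le e^{-K\Delta^2/512}.$$

Let $\gamma=\Delta^2/512=2^{-15}/N$. The probability of moving up from hub $j$ under $p^\circ$ is $q_j=\frac12+\frac1K\sum_id_i$. By Markov's inequality,
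$$\mathbb P\big(q_j>\tfrac12-\gamma\big)\le e^{-K\gamma/2}\le J^{-4}.$$
Hence the event $\mathcal G$ that $q_j\le\frac12-\gamma$ for all $j$ has probability at least $3/4$.

**Step 4: A model that leaks little fails the walking task.** Let $\Pi_k=\prod_{j=1}^k(1-q_j)/q_j$. On $\mathcal G$, we have $\Pi_{k+J}\ge e^{4\gamma J}\Pi_k$ for $0\le k<J$. The gambler's ruin formula gives
$$V_{p^\circ}(J)=\frac{\sum_{k=0}^{J-1}\Pi_k}{\sum_{k=0}^{2J-1}\Pi_k}\le\frac1{1+e^{4\gamma J}}\le\frac12-2\delta_0,\qquad\delta_0:=\frac{\min\{1,4\gamma J\}}{10}.$$

On $\mathcal G$, the walk under $p^\circ$ goes from any interior hub to $0$ without returning with probability at least $1/(4J)$. Each hub is thus visited at most $4J$ times on average, and each coin is tossed at most $8J/K$ times on average.

Put $\bar\eta=\frac JK\sum_i\eta_i$, the sum being over all coins. Coupling $\hat p$ with $p^\circ$ until the first leak gives
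$$V_{\hat p}(J)\le\tfrac12-2\delta_0+8\bar\eta\qquad\text{on }\mathcal G .$$
If $\mathbb P(\bar\eta\le\delta_0/8)\ge1/2$, the average error is at least $\delta_0/4$.

**Step 5: A model that leaks more fails an auditing task.** Suppose instead that $\mathbb P(\bar\eta>\delta_0/8)>1/2$. Select each coin independently with probability $a=J/(2K)\le1/2$. Choose a target uniformly from hubs $1$ and $2$.

The task starts at the first selected coin, tosses the selected coins once each in a fixed order, and then moves to the target. All states outside the selected gadgets are terminal. Only the target pays one, and the others pay zero. The true value is one. Call the task *admissible* if between $1$ and $8J^2$ coins are selected. It then has $H\le8J^2$ and $b=1$.

Fix $\hat p$, and draw in advance the outcome $y_i$ of the first toss of each coin. Some selected coin leaks with probability
$$1-\prod_i(1-a\eta_i)\ge1-e^{-\bar\eta/2}.$$
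Condition on all the outcomes and on the identity $i$ of the first selected coin that leaks. The run reaches this coin and jumps to $y_i$. The other coins are still selected independently, each with probability at most $a$. So $y_i$ is terminal with payoff zero with probability at least $1/2$.

The conditional mean number of selected coins is at most $1+J^2\le2J^2$. The task is therefore inadmissible with conditional probability at most $1/4$. Altogether, the average of the error times the indicator of admissibility is at least
$$\tfrac12\cdot\tfrac14\big(1-e^{-\delta_0/16}\big)\ge\delta_0/C .$$

In either case, some fixed MDP and task have expected error at least $\delta_0/C$, with $H\le8J^2$ and $b\le4$. The load bounds follow from (1). ∎

## D The Effect of the Extended Doubling Trick

This section proves Theorem 3. We may assume that $\Lambda_1\le1$.

**Step 1: Plausible rows are close in Hellinger distance.** Consider a row with $N$ samples, and let $h=1-\sum_{s'}\sqrt{\bar p(s')\tilde p(s')}$. We claim that $h\le CL\ln(2N)/N$. This is trivial for $N=1$. For $N\ge2$, put $\epsilon=L/N$. Applying (2) to a set and to its complement gives
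$$|\tilde p(B)-\bar p(B)|\le\sqrt{2\epsilon\,\bar p(B)}+5\epsilon .$$

Let $m=\bar p+\tilde p$, and let $d=(\tilde p-\bar p)/m$ on the support of $m$. Then $2h\le\sum md^2$. Suppose that $d$ has constant sign on $B$ and that $\lambda<|d|\le2\lambda$ there, with $\lambda\le1$. Then $y=\lambda^2m(B)$ satisfies $y\le\sqrt{2\epsilon y}+5\epsilon$, so $y\le12\epsilon$. Thus $B$ contributes at most $48\epsilon$ to $\sum md^2$.

The states with $|d|\le N^{-1/2}$ contribute at most $2/N$. The others are covered by $C\ln(2N)$ sets $B$ as above. This proves the claim.

**Step 2: Summing along the run.** This step is a form of Hellinger subadditivity (Jayram, 2009), which we prove directly. Fix the data and $\tilde p\in\mathcal P$. Write $h_s$ for the quantity of Step 1 in row $s$. Let
$$R_t=\prod_{k<t}\zeta_k,\qquad\zeta_k=\sqrt{\tilde p_{s_k}(s_{k+1})/\bar p_{s_k}(s_{k+1})}.$$
Given the data and the past, $1-\zeta_t$ has mean $h_{s_t}$ and second moment at most $2h_{s_t}$.

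If $R_t\le1$, expanding the square shows that $(1-R_t\zeta_t)^2$ has conditional mean at most $(1-R_t)^2+2h_{s_t}$. If $R_t>1$, then $(1-R_t\zeta_t)_+^2\le(1-\zeta_t)^2$. Hence
$$\mathbb E\big[(1-R_\tau)_+^2\,\big|\,Z\big]\le2\,\mathbb E\Big[\sum_{t<\tau}h_{s_t}\,\Big|\,Z\Big].$$

The laws of the stopped path under $\bar p$ and $\tilde p$ have total variation distance $\mathbb E[(1-R_\tau^2)_+|Z]\le2\mathbb E[(1-R_\tau)_+|Z]$. Under a maximal coupling, the payoffs agree whenever the stopped paths agree and end in a terminal state. Therefore
$$|V_{\tilde p}(x)-V_{\bar p}(x)|\le C\Big(L\ln(2N_{\max})\,\mathbb E\Big[\sum_{t<\tau}\frac1{N_{s_t}}\,\Big|\,Z\Big]\Big)^{1/2}+\mathbb P(\mathcal E|Z).$$

**Step 3: Averaging over the data.** The right side does not depend on $\tilde p$. The sum in it is exactly the quantity monitored by the extended doubling trick, and (6) bounds its mean by $C\Lambda_1$. Jensen's inequality, Lemma 3 and Theorem 1 complete the proof, since $\Lambda_\infty\le\Lambda_2\le\Lambda_1\le1$. ∎

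## E Useful Existing Results

**Fact 1 (Burkholder, 1988).** For martingale differences $d_t$ in a Hilbert space and $r\ge2$,
$$\Big\|\sum_td_t\Big\|_{L^r}\le(r-1)\Big\|\Big(\sum_t|d_t|^2\Big)^{1/2}\Big\|_{L^r}.$$

**Fact 2 (Garsia, 1973).** For nonnegative random variables $y_t$, a filtration $(\mathcal F_t)$ and $r\ge1$,
$$\Big\|\sum_t\mathbb E[y_t|\mathcal F_t]\Big\|_{L^r}\le r\Big\|\sum_ty_t\Big\|_{L^r}.$$

**Fact 3 (Hoeffding, 1948; Efron and Stein, 1981).** A square-integrable function $Y$ of finitely many independent variables has a unique decomposition $Y=\sum_IY_I$ in which $Y_I$ depends only on the variables in $I$ and has mean zero in each of them. The components are orthogonal and linear in $Y$. The order of $Y_I$ is $|I|$.

**Fact 4 (Finner, 1992).** Consider finitely many independent variables. Let $f_I\ge0$ depend only on those in $I$, and let weights $a_I\ge0$ satisfy $\sum_{I\ni i}a_I\le1$ for each $i$. Then $\mathbb E\prod_If_I^{a_I}\le\prod_I(\mathbb Ef_I)^{a_I}$.
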